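\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\us}{\underline s}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Mean Field Analysis of Deep Neural Networks\\ Beyond the Initial Plateau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of large numbers of Sirignano and Spiliopoulos, and its extensions to any depth, describe stochastic gradient descent for a wide network on a bounded time interval. With centered hidden weights, an activation such as $\tanh$, and $L\ge3$ hidden layers, the limit is identically zero. We extend the law of large numbers to the times at which these networks learn. At width $N$, the output stays near zero for a time asymptotic to a constant multiple of $\log N$ if $L=3$, and of $N^{(L-3)/2}$ if $L\ge4$. Shifted by this delay, it converges to a nontrivial deterministic limit, uniformly from the start of training. The limit is the unique solution of the mean field equations that leaves the origin along a rank-one direction with Gaussian factors. It does not depend on the law of the initial hidden weights, nor on their variance as long as this is $o(N)$. The training algorithm is unchanged, and nothing is assumed about the convergence or stability of the dynamics.
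\end{abstract}

\section{Introduction}

Mean field limits replace the training of a wide neural network by a deterministic evolution equation. They were first obtained for one hidden layer \cite{CB,MMN,RV,SS1}. Sirignano and Spiliopoulos \cite[Theorem 2.3]{SS} proved such a law of large numbers for two hidden layers, on a bounded interval of training time, and identified the learning rates for any depth. Nguyen and Pham \cite{NP} proved the corresponding result for any depth and simultaneously growing widths; see also \cite{AOY}.

The network in question has $L$ hidden layers of widths $N_1,\dots,N_L$. For an input $x\in\R^d$,
\begin{equation}\label{net}
Z^{1,j}=W^{1,j}\cdot x,\quad H^{\ell,i}=\sigma(Z^{\ell,i}),\quad
Z^{\ell,i}=\frac1{N_{\ell-1}}\sum_{j}W^{\ell,i,j}H^{\ell-1,j},\quad
g=\frac1{N_L}\sum_iC^iH^{L,i}.
\end{equation}
The backward variables are $V^{L,i}=C^i$, $D^{\ell,i}=\sigma'(Z^{\ell,i})V^{\ell,i}$ and $V^{\ell-1,j}=N_\ell^{-1}\sum_iW^{\ell,i,j}D^{\ell,i}$. Step $n$ of stochastic gradient descent (SGD) for the squared loss evaluates these at a sample $(x_n,y_n)$ and sets
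\begin{equation}\label{sgd}
\begin{aligned}
W^{1,j}_{n+1}&=W^{1,j}_n+\alpha(y_n-g)D^{1,j}x_n,\\
W^{\ell,i,j}_{n+1}&=W^{\ell,i,j}_n+\alpha(y_n-g)D^{\ell,i}H^{\ell-1,j},\qquad 2\le\ell\le L,\\
C^i_{n+1}&=C^i_n+\alpha(y_n-g)H^{L,i}.
\end{aligned}
\end{equation}
The learning rates of \cite{SS} correspond to $\alpha=1/N_1$. We write $g^N_t(x)$ for the output after $\lfloor t/\alpha\rfloor$ steps.

Suppose that $\sigma=\tanh$ and that the hidden weights $W^{\ell,i,j}_0$ are i.i.d.\ with mean zero. If $L\ge3$, the mean field equations start at a stationary point, and the law of large numbers only says that $g^N_t\to0$ for every fixed $t$. This vanishing of deep mean field limits was observed by Golikov \cite{Gol} and by Hajjar, Chizat and Giraud \cite{HCG}. With nonzero means the limit can move, but in deep networks all weights of an intermediate layer move by the same amount \cite{NP}. Nondegenerate limits have been obtained by changing the problem, through correlated initial weights \cite{NP}, a very large first step \cite{HCG}, or an initial variance of the order of the width \cite{YH}.

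We show that the original problem already has a nondegenerate limit, at later times. Theorem \ref{main} gives times $T_N\to\infty$ and a deterministic nonzero function $g_t(x)$, $t\in\R$, such that
\[
\sup_{0\le t\le T_N+T}\ \sup_x|g^N_t(x)-g_{t-T_N}(x)|\longrightarrow0\quad\text{in probability, for every }T.
\]
For $L\ge4$ the horizon $T_N$ is a power of the width, and we determine its asymptotics.

The available results for multilayer networks do not reach these times. The error bound of \cite{PN1}, for two hidden layers, contains a factor $\exp(K(1+T^K))$. The central limit theorem of \cite{PN2} is proved on bounded horizons. The limits at large initial variance in \cite{YH,AD} concern a fixed number of steps. The uniform-in-time estimates of \cite{GB} are for one hidden layer and assume a rate of decay of the limiting loss.

The closest work on the mechanism concerns a \emph{fixed} width and an initialization that tends to zero. Plateaus and rank-one alignment in deep linear networks appear in \cite{SMG,JT,Jac}. Limiting trajectories obtained by a time shift appear in \cite{LLL,Jac} for linear models and in \cite{KH} for homogeneous networks. We borrow this picture. In our setting the width diverges and determines the size of the initialization, and the direction of escape is a random vector of growing dimension. That products of the initial matrices applied to a vector have asymptotically Gaussian coordinates was shown by the method of moments in \cite{CCFF}. We reprove the version we need. We also use a truncation against sub-Gaussian tails, as in \cite{NP}, and the leave-one-out method of random matrix theory. To our knowledge, the infinite-width limit at the end of the plateau has not been identified before.

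Section \ref{results} states the theorem, Section \ref{loss} treats the limiting loss, and Section \ref{discussion} discusses consequences and the main difficulty. Convergence is proved in Section \ref{proof} and uniqueness in Section \ref{unique}. Section \ref{conclusion} lists what remains open. The appendices contain the estimates on bounded time intervals and on the initial matrices.

\section{Main Results}\label{results}

We consider a sequence of networks, indexed by $N$, in which all widths tend to infinity.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $\sigma\in C^2_b(\R)$. The samples are i.i.d.\ with law $\pi$ on a compact set $\mathcal X\times\mathcal Y$.
\item All initial parameters are independent of each other and of the samples. The $W^{1,j}_0$ and $C^i_0$ have fixed compactly supported laws $\mu_{W^1}$ and $\mu_c$. For $\ell\ge2$, $W_0^{\ell,i,j}=\varsigma_\ell X^{\ell,i,j}$, where the $X^{\ell,i,j}$ have, for each $\ell$, a fixed sub-Gaussian law with mean $0$ and variance $1$.
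\item The numbers $\varsigma_\ell\ge0$ and $\alpha>0$ may depend on $N$. There is $\delta=\delta_N\to0$ such that $\alpha|\log\delta|^7\to0$ and
\[
\frac{\varsigma_\ell}{\delta\sqrt{N_{\ell-1}}}\to a_\ell<\infty,\qquad
\frac{\varsigma_\ell}{\delta\sqrt{N_\ell}}\to b_\ell<\infty,\qquad
\sum_{\ell=2}^L(a_2\cdots a_{\ell-1})(b_{\ell+1}\cdots b_L)>0 .
\]
\item $L\ge3$, $\sigma(0)=0$, $\sigma'(0)=1$, and $h(w)=\int y\,\sigma(w\cdot x)\,\pi(dx,dy)$ is not zero in $L^2(\mu_{W^1})$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{examples}
In the scaling of \cite{SS}, the $\varsigma_\ell>0$ are constant and $\alpha=1/N_1$. Condition 3 then holds with $\delta=N^{-1/2}$ if each $N_\ell/N$ has a limit in $(0,\infty)$. For $L=3$ it also holds, with $\delta=N_3^{-1/2}$, in the regime $N_1\gg N_2\gg N_3$ of the iterated limit in \cite{SS}. For proportional widths and $\alpha=1/N_1$, one may take any common $\varsigma$ with $1\le\varsigma=o(\sqrt N)$, and $\delta=\varsigma/\sqrt N$.

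The condition on $h$ is mild. Suppose that $\sigma$ is analytic, $\mu_{W^1}$ has a density, and the first input coordinate equals $1$. Then $h=0$ a.e.\ forces $h\equiv0$, and hence $\E[y|x]=0$, because bounded nonconstant activations are discriminatory \cite{Hor}.
\end{remark}

We use one notation for the network and for its limit. Let $\Omega_1,\dots,\Omega_L$ be probability spaces, whose points are the neurons. A \emph{state} is a triple $\theta=(W,U,C)$ with
\[
W\in L^2(\Omega_1;\R^d),\qquad U=(U_\ell)_{\ell=2}^L,\quad U_\ell\in L^2(\Omega_\ell\times\Omega_{\ell-1}),\qquad C\in L^2(\Omega_L).
\]
States form a Hilbert space, and $\|\cdot\|$ always denotes an $L^2$ norm. Kernels are identified with integral operators, so $\|U_\ell\|$ is the Hilbert--Schmidt norm. Let $\Gamma=(\Gamma_\ell)$ be a fixed family of kernels, measured by $\|\Gamma\|_\op=\max_\ell\|\Gamma_\ell\|_\op$. With $A_\ell=\Gamma_\ell+U_\ell$, put
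\begin{equation}\label{fields}
\begin{gathered}
Z^1=W\cdot x,\qquad H^\ell=\sigma(Z^\ell),\qquad Z^\ell=A_\ell H^{\ell-1},\qquad g=\la C,H^L\ra,\\
V^L=C,\qquad D^\ell=\sigma'(Z^\ell)V^\ell,\qquad V^{\ell-1}=A_\ell^*D^\ell,\\
F^\Gamma(\theta;x,y)=(y-g)\big(D^1x,\ (D^\ell\otimes H^{\ell-1})_\ell,\ H^L\big),\qquad \bar F^\Gamma=\textstyle\int F^\Gamma d\pi .
\end{gathered}
\end{equation}
For the finite network, $\Omega_\ell=\{1,\dots,N_\ell\}$ with the uniform measure, $\Gamma_\ell$ is the initial weight matrix, and $U_\ell$ is its increment. Then \eqref{sgd} reads $\theta_{n+1}=\theta_n+\alpha F^\Gamma(\theta_n;x_n,y_n)$.

For the limit, take $\Gamma=0$, $\Omega_1=(\R^d,\mu_{W^1})$ and $\Omega_L=(\R,\mu_c)$, with coordinates $w$ and $c$. For the \emph{inner} layers $2\le\ell\le L-1$, take $\Omega_\ell=(\R,\mathcal N(0,1))$, with coordinate $\phi_\ell$. The limiting system $\dot\theta_t=\bar F^0(\theta_t)$ is
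\begin{equation}\label{limit}
\dot W_t=\int(y-g_t)D^1_tx\,d\pi,\qquad
\dot U_{\ell,t}=\int(y-g_t)D^\ell_t\otimes H^{\ell-1}_t\,d\pi,\qquad
\dot C_t=\int(y-g_t)H^L_t\,d\pi .
\end{equation}

We first record what happens on bounded horizons. This is essentially known \cite{SS,NP}, and a short proof is in Appendix \ref{bounded}.

\begin{lemma}\label{old}
Let $L\ge2$, assume conditions 1--3, and add a constant $\bar m_\ell$ to each $W_0^{\ell,i,j}$. Then $g^N$ converges in probability, uniformly on $[0,T]\times\mathcal X$, to the output of \eqref{limit} started from $(w,(\bar m_\ell),c)$. If condition 4 holds and all $\bar m_\ell$ vanish, this output is zero.
\end{lemma}

For $L=2$ this is the limit of \cite[Theorem 2.3]{SS}, with $U_2$ the average of the middle weight over its initial value. To go past the zero limit, define
\begin{equation}\label{chain}
k=L-1,\qquad\lambda=\|h\|\,\|c\|,\qquad\phi_1=\frac h{\|h\|},\qquad\phi_L=\frac c{\|c\|},\qquad E=(\phi_\ell\otimes\phi_{\ell-1})_{\ell=2}^L .
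\end{equation}
Let $\mathcal L(g)=\frac12\int(y-g(x))^2d\pi$ denote the loss.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and suppose that $\mu_c$ is not concentrated at $0$.
\begin{enumerate}
\item[(a)] Up to a translation of time, \eqref{limit} has exactly one solution on $\R$ such that, with $\rho_t=\|U_t\|/\sqrt k$,
\begin{equation}\label{germ}
0<\rho_t\to0\quad\text{and}\quad\theta_t=(w,\rho_tE,c)+O(\rho_t^2)\qquad\text{as }t\to-\infty .
\end{equation}
Its loss $\mathcal L(g_t)$ decreases from $\mathcal L(0)$ to a value $\mathcal L_\infty<\mathcal L(0)$.
\item[(b)] Fix $\mathcal L_*\in(\mathcal L_\infty,\mathcal L(0))$. Translate time so that $\mathcal L(g_0)=\mathcal L_*$, and let $T_N=\inf\{t:\mathcal L(g^N_t)\le\mathcal L_*\}$. For every $T<\infty$,
\[
\sup_{0\le t\le T_N+T}\ \sup_{x\in\mathcal X}|g^N_t(x)-g_{t-T_N}(x)|\longrightarrow0\quad\text{in probability}.
\]
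\item[(c)] If $L=3$, then $T_N/\log(1/\delta)\to1/\lambda$ in probability. If $L\ge4$, then $\delta^{L-3}T_N$ converges in probability to a constant $t_*\in(0,\infty)$.
\end{enumerate}
\end{theorem}

In the scaling of \cite{SS} with proportional widths, (c) gives $T_N\sim(\log N)/(2\lambda)$ for $L=3$ and $T_N\sim t_*N^{(L-3)/2}$ for $L\ge4$.

\section{On the limiting loss}\label{loss}

The next lemma proves the last claim in (a), and shows that the translation in (b) is well defined.

\begin{lemma}\label{dissipation}
For the solution constructed in Proposition \ref{exit}, $\frac d{dt}\mathcal L(g_t)=-\|\dot\theta_t\|^2$. Moreover $\mathcal L_\infty<\mathcal L(0)$, and every level strictly between these two is attained at exactly one time.
\end{lemma}

\begin{proof}
If $t\mapsto Z_t$ is differentiable in $L^2$, then so is $\sigma(Z_t)$, with derivative $\sigma'(Z_t)\dot Z_t$, by dominated convergence. Differentiating \eqref{fields} layer by layer gives the identity. By \eqref{germ}, $g_t\to0$ as $t\to-\infty$ and $\theta$ is not constant, so $\mathcal L_\infty<\mathcal L(0)$. If $\dot\theta_t=0$, then $\theta$ is constant after time $t$ by the uniqueness in Lemma \ref{stable}. Thus the derivative is negative whenever the loss exceeds $\mathcal L_\infty$.
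\end{proof}

\section{Discussion of the limit}\label{discussion}

\subsection{Consequences of the theorem}

\begin{itemize}
\item The theorem gives the exact range of validity of the usual mean field limit for centered weights. The zero limit is accurate up to time $(1-\eta)T_N$, for any $\eta>0$, and fails at time $T_N$. In the scaling of \cite{SS}, with proportional widths and $L\ge4$, the plateau costs order $N^{(L-1)/2}$ SGD steps.
\item The intermediate layers do not collapse. By \eqref{germ}, the increment of a weight is at first proportional to the product of the labels of its two neurons. The Gaussian labels $\phi_\ell$ are created by training, from fluctuations that vanish in the limit on bounded horizons.
\item The function $g_t$ depends only on $L$, $\sigma$, $\pi$, $\mu_{W^1}$ and $\mu_c$. The hidden initialization and the ratios of the widths affect only the delay.
\end{itemize}

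\subsection{Challenges in the analysis}

The initial matrices have operator norm $O(\delta)$, so the inner layers are at first almost linear. The linearized dynamics amplify a rank-one direction by a factor of order $1/\delta$. An error that grows at even a slightly larger exponential rate would overtake this direction. We therefore need the exact rate, which Lemma \ref{onesided} provides.

Smallness in $L^2$ also does not make every neuron linear. An error concentrated on a few neurons reaches the nonlinear range of $\sigma$ early, and may grow faster there. Lemma \ref{passage} follows each neuron separately and shows that, because $\sigma$ is bounded, it gains at most a constant factor in this way.

\section{Proof of Theorem \ref{main}: characterization of the limit}\label{proof}

Sections \ref{linear} and \ref{apriori} are deterministic and allow any spaces $\Omega_\ell$. We are given functions $w$ on $\Omega_1$ and $c$ on $\Omega_L$, which for the finite network are the initial outer weights. They define $h=h(w)$, $\lambda$, $\phi_1$ and $\phi_L$ as in \eqref{chain}. We assume that
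\begin{equation}\label{standing}
|w|+|c|\le K,\qquad\lambda\ge1/K,\qquad\|\Gamma\|_\op\le K\delta,
\end{equation}
where $\delta=0$ is allowed. The constant $K$ changes from line to line, and depends only on the fixed data and on the constants in the hypotheses. We write $f\asymp f'$ if $1/K\le f/f'\le K$. A function $m$ on $\Omega_\ell$ is \emph{sub-Gaussian} if $\int e^{m^2/K}\le K$. A \emph{chain} is a family $E=(\phi_\ell\otimes\phi_{\ell-1})_\ell$ in which $\phi_2,\dots,\phi_{L-1}$ are arbitrary unit vectors.

We replace training time by a \emph{clock} $s$, where
\[
\frac{ds}{dt}=\lambda\varrho(U)^{k-2},\qquad\varrho(U)=\big(\delta^2+\|U\|^2/k\big)^{1/2}.
\]
The vector field becomes $\mathcal F=\lambda^{-1}\varrho^{2-k}\bar F^\Gamma$. Throughout, $r=e^s$, and a prime on a function of $s$ means $d/ds$.

\subsection{The linearized system}\label{linear}

Let $\Phi(A)=\la\phi_L,A_L\cdots A_2\phi_1\ra$. Its gradient is $\nabla\Phi(A)=(\check f_\ell\otimes f_{\ell-1})_\ell$, where $f_\ell=A_\ell\cdots A_2\phi_1$ and $\check f_\ell=A_{\ell+1}^*\cdots A_L^*\phi_L$. Set
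\[
G(U)=\varrho(U)^{2-k}\,\nabla\Phi(\Gamma+U).
\]

\begin{lemma}\label{onesided}
$G$ is $K$-Lipschitz. If $E$ is a chain, $\delta\le\eta r$, and $U,\tilde U$ lie within $\eta r$ of $rE$, then
\[
\la G(U)-G(\tilde U),U-\tilde U\ra\le(1+K\eta)\|U-\tilde U\|^2 .
\]
\end{lemma}

\begin{proof}
The map $\nabla\Phi$ is a homogeneous polynomial of degree $k-1$, and $\|\Gamma+U\|_\op\le K\varrho$. Hence $\|DG\|_\op\le K$, and we may assume that $\eta$ is small. As a function of $(\delta,\Gamma,U)$, the derivative $DG$ is homogeneous of degree zero and Lipschitz near $(0,0,E)$. It thus suffices to show $DG\le I$ at that point. There $\|E\|^2=k$ and $\nabla\Phi(E)=E$, so
\[
DG\,Y=\nabla^2\Phi(E)Y-\tfrac{k-2}k\la E,Y\ra E .
\]
This operator is symmetric. It maps $E$ to $E$, because $\nabla^2\Phi(E)E=(k-1)E$. On the sphere $\|U\|^2=k$ we have $\Phi(U)\le\prod_\ell\|U_\ell\|\le1=\Phi(E)$. The second-order condition at this maximum, whose Lagrange multiplier is $1$, gives $\nabla^2\Phi(E)\le I$ on $E^\perp$.
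\end{proof}

\begin{lemma}\label{escape}
Suppose that $\delta>0$, that $\|\nabla\Phi(\Gamma/\delta)\|\ge1/K$, and that $|\Phi(\Gamma/\delta)|$ is small enough in terms of $K$. There are $\us=\log\delta+O(1)$ and a chain $E$ such that the solution of $\bar U'=G(\bar U)$, $\bar U(\us)=0$, satisfies
\begin{equation}\label{R1}
\|\bar U(s)-rE\|\le K\sqrt{\delta r},\qquad\varrho(\bar U(s))\asymp r\qquad(s\ge\us).
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity take $\delta=1$. We start the solution at $s=0$ and translate at the end. Along it, $\Phi=\Phi(\Gamma+\bar U)$ satisfies $\Phi'=\varrho^{2-k}\|\nabla\Phi\|^2\ge0$, and $\Phi'\ge1/K$ on $[0,1/K]$. Hence $\varphi=\Phi^{1/k}\ge1/K$ for $s\ge1$. Since $\Phi=\la\check f_\ell,f_\ell\ra$ for each $\ell$, the arithmetic--geometric mean inequality gives
\[
\|\nabla\Phi\|^2=\sum_{\ell=2}^L\|\check f_\ell\|^2\|f_{\ell-1}\|^2\ge k\prod_{\ell=2}^{L-1}\big(\|\check f_\ell\|\,\|f_\ell\|\big)^{2/k}\ge k\varphi^{2(k-1)} .
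\]
Consequently, for $s\ge1$,
\begin{equation}\label{loj}
\varphi'=k^{-1}\varphi^{1-k}\|\nabla\Phi\|\,\|\bar U'\|\ge\|\bar U'\|/\sqrt k\ge\varrho^{2-k}\varphi^{k-1}.
\end{equation}
Also $\varphi\le k^{-1}\sum_\ell\|\Gamma_\ell+\bar U_\ell\|_\op\le\|\bar U\|/\sqrt k+K$. Therefore
\begin{equation}\label{length}
\|\bar U(s)\|\le\int_0^s\|\bar U'\|\le\sqrt k\,\varphi(s)+K,\qquad\sqrt k\,\varphi(s)\le\|\bar U(s)\|+K .
\end{equation}
In particular $\varrho\le\varphi+K$, and \eqref{loj} yields $\varphi'\ge\max(\varphi/K,\varphi-K)$. So $\|\bar U(s)\|\ge e^s/K$ for $s\ge K$.

Let $u=\bar U(s)$ with $s\ge K$, and let $v$ be any later value. By \eqref{length}, $\|u\|+\|v-u\|\le\|v\|+K$. Since $\|v-u\|\ge\|v\|-\la u,v\ra/\|v\|$, we obtain
\[
\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2\le\frac K{\|u\|}\le Ke^{-s}.
\]
Thus $\bar U/\varrho=E+O(e^{-s/2})$ for some $E$ with $\|E\|^2=k$, and $\Phi(E)=1$ by \eqref{length}. Equality then holds throughout $\Phi(E)\le\prod\|E_\ell\|\le1$. So each $E_\ell$ and each $\phi_\ell=E_\ell\cdots E_2\phi_1$ has norm one, and $E$ is a chain. Finally,
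\[
(\log\varrho)'=\la\bar U,G(\bar U)\ra/(k\varrho^2)=1+O(e^{-s/2}).
\]
Hence $\log\varrho-s$ converges at rate $e^{-s/2}$ to a number bounded by $K$. Translating the clock by this number gives \eqref{R1}.
\end{proof}

With $\bar A=(\Gamma+\bar U)/r$, define the linearized fields
\[
\bar H^1(x)=\sigma(w\cdot x),\qquad\bar H^\ell=\bar A_\ell\bar H^{\ell-1},\qquad
\bar D^L=c,\qquad\bar D^\ell=\bar A_{\ell+1}^*\bar D^{\ell+1},\qquad\bar h^\ell=\int y\bar H^\ell d\pi .
\]
Then $\bar U_\ell'=r\lambda^{-1}(\varrho/r)^{2-k}\bar D^\ell\otimes\bar h^{\ell-1}$. By \eqref{R1},
\begin{equation}\label{sharp}
\|\bar D^\ell\|/\|c\|,\quad\|\bar h^\ell\|/\|h\|,\quad(\varrho(\bar U)/r)^{2-k}\quad\text{are at most }1+K\sqrt{\delta/r}.
\end{equation}
Note that $\int_{\us}^\infty\sqrt{\delta/r}\,ds\le K$.

\subsection{The linearized system with random initial weights}

By Lemma \ref{matrices}, the finite network satisfies \eqref{standing} and the hypotheses of Lemma \ref{escape} with probability tending to one.

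\begin{lemma}\label{random}
Let $\bar U$ and $E=(\phi_\ell\otimes\phi_{\ell-1})$ be given by Lemma \ref{escape} for the finite network.
\begin{enumerate}
\item[(a)] For each $\mathsf p>0$ there is $K$ such that, for large $N$ and with probability at least $1-\mathsf p$, there are sub-Gaussian functions $m_\ell\ge1$ on the inner layers with
\begin{equation}\label{R2}
|\Gamma_\ell\bar H^{\ell-1}(x)|+|\Gamma_{\ell+1}^*\bar D^{\ell+1}|\le K\delta m_\ell\qquad(s\ge\us,\ x\in\mathcal X).
\end{equation}
\item[(b)] For inner $\ell$, the empirical law of $\phi_\ell$ converges in probability to $\mathcal N(0,1)$ in the Wasserstein distance $\mathcal W_2$. If $k\ge3$, then $\int_{\us}^\infty(\varrho(\bar U)/\delta)^{2-k}ds$ converges in probability to a constant in $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix an inner neuron $i$. Take the seminorm $[\cdot]=[\cdot]_i$ and the number $m(i)$ from Lemma \ref{matrices}(c). By Markov's inequality, the restrictions $m_\ell$ of $m$ to the inner layers are sub-Gaussian with the required probability. Let $S(s)$ be the supremum of $rm(i)$, $[\bar U_jv]$ and $[\bar U_{j+1}^*v]$ over inner $j$ and unit vectors $v$. For inner $j$,
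\[
[\bar H^j]\le\frac Sr\|\bar H^{j-1}\|+K\frac\delta r[\bar H^{j-1}],\qquad
[\bar D^j]\le\frac Sr\|\bar D^{j+1}\|+K\frac\delta r[\bar D^{j+1}],
\]
and the first inequality also holds for $\bar h$. By induction, $[\bar H^{j-1}]+[\bar D^j]\le KS/r$ for $2\le j\le L$. Substitute this on the right and use \eqref{sharp}. For inner $j$ and unit $v$, this bounds $[\bar U_j'v]$ and $[(\bar U_{j+1}')^*v]$ by $(1+K\sqrt{\delta/r})S$. Hence
\[
S(s)\le e^{\us}m(i)+\int_{\us}^s\big(1+K\sqrt{\delta/r}\big)S,
\]
and Gronwall's inequality gives $S\le Krm(i)$. Now \eqref{R2} follows from \eqref{seminorm}.

(b) Rescale so that $\delta=1$ and the solution starts at $s=0$. Fix a large $s_1$. Up to errors $Ke^{-s_1/2}$, the vector $\phi_\ell$ equals $\varrho^{1-\ell}f_\ell$ evaluated at $s_1$, and the integral equals its part over $[0,s_1]$. Since $G$ is $K$-Lipschitz, an Euler scheme with a fixed number of steps approximates $\bar U$ on $[0,s_1]$ to any prescribed accuracy, uniformly in $N$.

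The Euler iterates are finite sums of tensor products of the word vectors of Appendix \ref{initial}. Their coefficients are continuous functions of finitely many inner products of word vectors, which converge to constants by Lemma \ref{matrices}(b). So, to any accuracy, $\phi_\ell$ is a fixed linear combination of word vectors and the integral is a constant, with probability tending to one. Such a combination is asymptotically a centered Gaussian, by the same lemma. Since $\|\phi_\ell\|=1$ and the integral lies in $[1/K,K]$, both claims follow.
\end{proof}

\subsection{A priori bounds on the plateau}\label{apriori}

Consider a state with $\varrho(U)\asymp r\le1$ and $\|C\|\le K$. Normalize its fields by
\[
\hat A=A/r,\qquad(\hat Z^\ell,\hat H^\ell)=r^{1-\ell}(Z^\ell,H^\ell),\qquad(\hat V^\ell,\hat D^\ell)=r^{\ell-L}(V^\ell,D^\ell).
\]
Since $|\sigma(z)|\le K\min(1,|z|)$, we have $\|\hat H^\ell\|+\|\hat D^\ell\|\le K$ and $|g|\le Kr^k$. Moreover,
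\begin{equation}\label{scaled}
r^{-1}\mathcal F(\theta)=\lambda^{-1}(\varrho/r)^{2-k}\int(y-g)\big(r\hat D^1x,\ (\hat D^\ell\otimes\hat H^{\ell-1})_\ell,\ r\hat H^L\big)\,d\pi .
\end{equation}
The \emph{defects} $\nu=(g,(\nu_H^\ell),(\nu_D^\ell))$ are defined by $\hat H^1=\sigma(w\cdot x)+\nu^1_H$, by $\hat D^L=c+\nu_D^L$, and, for inner $\ell$, by
\begin{equation}\label{recursion}
\hat H^\ell=\hat A_\ell\hat H^{\ell-1}+\nu_H^\ell,\qquad\hat D^\ell=\hat A_{\ell+1}^*\hat D^{\ell+1}+\nu_D^\ell .
\end{equation}
For inner $\ell$ this means $\nu^\ell_H=r^{1-\ell}(\sigma(Z^\ell)-Z^\ell)$ and $\nu_D^\ell=(\sigma'(Z^\ell)-1)\hat V^\ell$. Thus
\begin{equation}\label{defect}
|\nu_H^\ell|\le K\min(1,r|\hat Z^\ell|)\,|\hat Z^\ell|,\qquad|\nu_D^\ell|\le K\min(1,r|\hat Z^\ell|)\,|\hat V^\ell| .
\end{equation}
We combine this with the following elementary fact. If $m,\zeta\ge0$ and $0\le z,v\le m+\zeta$, then
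\begin{equation}\label{elementary}
\min(1,rz)\,v\le4rm^2\,\mathbf 1_{\{\zeta\le m\}}+2\zeta .
\end{equation}

Let $\|\nu\|$ be the supremum over $x$ of the sum of the norms of the defects; it is at most $K$. Substituting \eqref{recursion} in the $U$-component $\mathcal F_U$ of \eqref{scaled} turns the integrand into a finite sum of bounded multilinear expressions in $\hat A$, $\nu$, $c$ and $\sigma(w\cdot x)$. The terms without a defect contribute exactly $G(U)/r$. Therefore
\begin{equation}\label{remainder}
\|\mathcal F_U(\theta)-G(U)\|\le Kr\|\nu\| .
\end{equation}

\begin{lemma}\label{passage}
Let $\delta\le Ke^{\us}$. Let $\bar U'=G(\bar U)$ satisfy \eqref{R1} and \eqref{R2} with sub-Gaussian $m_\ell\ge1$, and suppose that $\|\bar U_\ell(i,\cdot)\|+\|\bar U_{\ell+1}(\cdot,i)\|\le Krm_\ell(i)$ at $s=\us$ for inner $\ell$. Let
\begin{equation}\label{path}
\theta(s)=(w,\bar U(\us),c)+\int_{\us}^s\mathcal F(\theta)+M(s),\qquad\|M(s)\|\le\gamma r,
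\end{equation}
on an interval $[\us,s_*]$. Put $\Lambda=|\us|$ and $\varepsilon=(\delta+\gamma)\Lambda^3$. There is $\bar s\le-1$, depending only on the constants, such that the following holds if $s_*\le\bar s$ and $\varepsilon$ is small enough. On $[\us,s_*]$ we have $\varrho(U)\asymp r$ and, for all $x$ and inner $\ell$,
\begin{gather}
\|\theta-(w,\bar U,c)\|\le Kr(r+\varepsilon)\le r/2,\label{close}\\
\big\|\big(|\hat Z^\ell|+|\hat V^\ell|-Km_\ell\big)_+\big\|\le K\varepsilon .\label{envelope}
\end{gather}
If $\varepsilon=0$, then also $\|U_{\ell+1}(\cdot,i)\|\le Krm_\ell(i)$ for inner $\ell$.
\end{lemma}

\begin{proof}
The path $\theta-M$ is absolutely continuous. Let $Y$ be its $U$-component, and put
\[
\omega=\|Y-\bar U\|/r,\qquad\Delta=\sup_x\sum_{\ell=2}^L\big(\|\hat H^{\ell-1}-\bar H^{\ell-1}\|+\|\hat D^\ell-\bar D^\ell\|\big).
\]
Choose a constant $\kappa\le1/2$ so small that $\|U-\bar U\|\le2\kappa r$ implies $\varrho(U)\asymp r$. We may assume $\gamma\le\kappa$. We work on an initial interval on which
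\begin{equation}\label{bootstrap}
\|\theta-M-(w,\bar U,c)\|\le\kappa r,\qquad\int_{\us}^s(\omega+\Delta)\le1,
\end{equation}
and improve both bounds. By \eqref{scaled}, the outer components of $\theta-M$ stay within $Kr^2$ of $w$ and $c$. Since $c$ is bounded, the defects $g$, $\nu_H^1$ and $\nu_D^L$ have norm at most $Kr$. The function $\eta=\sqrt{\delta/r}+r+\gamma+\omega+\Delta$ satisfies $\eta\le K$ and $\int\eta\,ds\le K$.

\emph{Step 1: a single neuron.} For inner $\ell$, define functions on $\Omega_\ell$ by
\begin{gather*}
\chi_Z^\ell=r^{-1}\big|\Gamma_\ell(\hat H^{\ell-1}-\bar H^{\ell-1})+M_\ell\hat H^{\ell-1}\big|,\qquad
\chi_V^\ell=r^{-1}\big|\Gamma_{\ell+1}^*(\hat D^{\ell+1}-\bar D^{\ell+1})+M_{\ell+1}^*\hat D^{\ell+1}\big|,\\
\zeta_\ell(s)=\int_{\us}^s\!\int(\chi_Z^\ell+\chi_V^\ell)\,d\pi\,ds' .
\end{gather*}
Fix $i\in\Omega_\ell$. Put $\psi_x=(\delta/r)m_\ell(i)+\chi_Z^\ell(i)+\chi_V^\ell(i)$ and $\psi=\int\psi_x\,d\pi$. Let $P=Y_\ell(i,\cdot)/r$ and $Q=Y_{\ell+1}(\cdot,i)/r$ be the incoming and outgoing increments of the neuron, with norms $p$ and $q$. By \eqref{R2},
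\begin{equation}\label{ZV}
\hat Z^\ell(i)=\la P,\hat H^{\ell-1}\ra+O\big(\tfrac\delta rm_\ell+\chi^\ell_Z\big),\qquad
\hat V^\ell(i)=\la Q,\hat D^{\ell+1}\ra+O\big(\tfrac\delta rm_\ell+\chi^\ell_V\big).
\end{equation}
Since $\sigma'$ and $\sigma''$ are bounded, it follows that
\begin{align*}
\hat H^\ell(i)&=\la P,\bar H^{\ell-1}\ra+O\big(\Delta p+r^{\ell-1}p^2+\psi_x\big),\\
\hat D^\ell(i)&=\la Q,\bar D^{\ell+1}\ra+O\big(\Delta q+r^{\ell-1}(p+\psi_x)q+\psi_x\big).
\end{align*}
We also have the crude bounds $|\hat H^\ell(i)|\le Kr^{1-\ell}$ and $|\hat D^\ell(i)|\le K(q+\psi_x)$. Now $P'+P$ and $Q'+Q$ are a row and a column of \eqref{scaled}. Using \eqref{sharp} and $\lambda=\|h\|\|c\|$, we find
\begin{equation}\label{pq}
\begin{aligned}
p'+p&\le\big(1+K\eta+Kr^{\ell-1}(p+\psi)\big)q+K\psi,&\qquad p'+p&\le K(q+\psi),\\
q'+q&\le\big(1+K\eta+Kr^{\ell-1}p\big)p+K\psi,&q'+q&\le Kr^{1-\ell}.
\end{aligned}
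\end{equation}
We claim that
\begin{equation}\label{neuron}
p(s)+q(s)\le K\big(m_\ell+\zeta_\ell(s)\big)(i).
\end{equation}
Fix the final value $s$, and let $B=m_\ell(i)+\int_{\us}^s\psi$. Then $B\le K(m_\ell+\zeta_\ell(s))(i)$. By the left column of \eqref{pq}, the sum $z=p+q$ satisfies $z(\us)\le KB$ and
\[
z'\le K\big(\eta+r^{\ell-1}(z+\psi)\big)z+K\psi .
\]
Let $K_2\ge1$. As long as $z\le K_2B$ and $r^{\ell-1}B\le1/K_2$, we have $\int r^{\ell-1}(z+\psi)\le2$. Gronwall's inequality then gives $z\le K_3B$, where $K_3\ge1$ does not depend on $K_2$. Take $K_2=2K_3$. By continuity, $z\le K_3B$ until $r^{\ell-1}B$ reaches $1/K_2$. From then on $r^{1-\ell}\le K_2B$, so the right column of \eqref{pq} gives first $q\le KB$ and then $p\le KB$. This proves \eqref{neuron}.

\emph{Step 2: the defects.} By \eqref{ZV} and \eqref{neuron},
\begin{equation}\label{pointwise}
|\hat Z^\ell|\le K(m_\ell+\zeta_\ell+\chi_Z^\ell),\qquad|\hat V^\ell|\le K(m_\ell+\zeta_\ell+\chi_V^\ell).
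\end{equation}
Let $\beta=\sum_\ell\|\zeta_\ell\|$, which is nondecreasing in $s$. From \eqref{defect} and \eqref{elementary},
\begin{align*}
\|\nu_H^\ell\|&\le K\big(r+\beta+\|\chi_Z^\ell\|\big),&\|\chi^\ell_Z\|&\le K\tfrac\delta r\|\hat H^{\ell-1}-\bar H^{\ell-1}\|+K\gamma,\\
\|\nu_D^\ell\|&\le K\big(r+\beta+\|\chi_Z^\ell\|+\|\chi_V^\ell\|\big),&\|\chi^\ell_V\|&\le K\tfrac\delta r\|\hat D^{\ell+1}-\bar D^{\ell+1}\|+K\gamma .
\end{align*}
We have $\|\hat A-\bar A\|_\op\le\omega+\gamma$ and $\delta/r\le K$. Use \eqref{recursion}, by induction upward in $\ell$ for $H$ and then downward for $D$. This gives the first of the following bounds, and substituting it above gives the second:
\begin{equation}\label{Delta}
\Delta\le K(\omega+r+\beta+\gamma),\qquad\|\nu\|\le K\big(r+\beta+\gamma+\tfrac\delta r\omega\big).
\end{equation}

\emph{Step 3: closing the estimates.} By \eqref{remainder} and the Lipschitz property of $G$,
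\[
(Y-\bar U)'=G(Y)-G(\bar U)+O\big(r\gamma+r\|\nu\|\big).
\]
In the derivative of $\omega$, the leading $1$ in Lemma \ref{onesided} cancels against the growth of $r$. Using \eqref{Delta} and the definition of $\zeta_\ell$, we get
\[
\omega'\le K\big(\sqrt{\delta/r}+\omega\big)\omega+K(r+\beta+\gamma),\qquad
\beta'\le Ke^{\us-s}(\omega+\beta)+K(\delta+\gamma),
\]
with $\omega(\us)=\beta(\us)=0$. The first inequality and \eqref{bootstrap} give $\omega\le K(r+(s-\us)\beta+\gamma\Lambda)$. Insert this in the second. Since $(1+s-\us)e^{\us-s}$ has a bounded integral, Gronwall's inequality gives
\[
\beta\le K(\delta+\gamma)\Lambda,\qquad\text{and hence}\qquad\omega+\Delta\le K(r+\varepsilon/\Lambda).
\]
If $e^{\bar s}$ and $\varepsilon$ are small, both bounds in \eqref{bootstrap} improve by a factor of two. By continuity they hold on all of $[\us,s_*]$. The conclusions now follow from the last display, \eqref{pointwise} and \eqref{neuron}.
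\end{proof}

\subsection{Construction of the limit}

We compare networks on different spaces by \emph{lifting}. For each layer, take a coupling of the two probability spaces, and regard the functions and kernels of either network as functions of its own coordinate. This preserves norms, operator norms, dynamics and outputs. We always use couplings that are $\mathcal W_2$-optimal for $w$ in the first layer, for $\phi_\ell$ in the inner layers, and for $c$ in the last.

\begin{proposition}\label{exit}
System \eqref{limit} has a solution $\theta_t$ on $\R$ that satisfies \eqref{germ}, is tame at all times in the sense of Appendix \ref{bounded}, and has the following property.

Let $\theta^j$ be a sequence of paths as in Lemma \ref{passage}, with common constants, defined up to a common and sufficiently negative $\bar s$. Suppose that $\us_j\to-\infty$ and $\varepsilon_j\to0$. Suppose also that the laws of their $w$, $c$ and inner $\phi_\ell$ converge in $\mathcal W_2$ to $\mu_{W^1}$, $\mu_c$ and $\mathcal N(0,1)$. Let $\theta^j_t$, $0\le t\le t_j$, be the same paths in training time. Then there is $\bar t$, depending only on $\bar s$, such that after lifting
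\begin{equation}\label{merge}
\sup_{0\le t\le t_j}\|\theta^j_t-\theta_{t-t_j+\bar t}\|\longrightarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: approximating solutions.} Let $\theta^{[u]}$ be the solution of \eqref{limit} started from $(w,e^uE,c)$, with its clock started at $u$. It exists by Lemma \ref{stable}. Lemma \ref{passage} applies with $\delta=\gamma=0$, $\bar U=rE$ and $m_\ell=1+|\phi_\ell|$. In particular $\varrho\asymp r$, so the clock reaches $\bar s$. On $[u,\bar s]$, for inner $\ell$,
\begin{equation}\label{approx}
\|\theta^{[u]}-(w,rE,c)\|\le Kr^2,\qquad|\hat Z^\ell(i)|+|\hat V^\ell(i)|+r^{-1}\|U_{\ell+1}(\cdot,i)\|\le Km_\ell(i),\qquad\|\nu\|\le Kr .
\end{equation}
In the outer layers, \eqref{scaled} gives
\[
\|U_2(\cdot,i)\|'\le Kr,\qquad\|U_L(i,\cdot)\|'\le Kr|C(i)|,\qquad|C(i)|'\le Kr\|U_L(i,\cdot)\|.
\]
Since $\phi_1$ and $\phi_L$ are bounded, it follows that
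\begin{equation}\label{outer}
\|U_2(\cdot,i)\|\le Kr,\qquad|\hat V^1|\le K,\qquad|C|\le K .
\end{equation}

\emph{Step 2: comparison.} We show that, for all $u<\bar s$ and $R\ge1$,
\begin{equation}\label{compare}
\limsup_j\ \sup_{[u,\bar s]}\ r^{-1}\|\theta^j-\theta^{[u]}\|\le Ke^{KR}\big(e^u+e^{-R^2/K}\big).
\end{equation}
Here $o(1)$ refers to $j\to\infty$ with $u$ and $R$ fixed, uniformly in $s\in[u,\bar s]$ and $x$. Write $\partial f$ for the difference between the values of a quantity $f$ along $\theta^j$ and along $\theta^{[u]}$. The quantities $\delta$, $\|\Gamma\|_\op$, $M$, $\partial w$, $\partial c$, $\partial E$ and $\partial\lambda$ are all $o(1)$. Put
\[
\omega=r^{-1}\|\theta^j-M-\theta^{[u]}\|,\qquad\Xi=r\big(R\omega+e^{-R^2/K}\big)+o(1).
\]
By \eqref{R1}, \eqref{close} and \eqref{approx}, both paths are within $Kr^2+o(1)$ of $(w,rE,c)$. In particular $\omega(u)\le Ke^u+o(1)$.

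The forward pass gives $\|\partial\hat Z^\ell\|+\|\partial\hat H^\ell\|\le K\omega+o(1)$. With \eqref{outer}, we find that $\partial g$, $\partial\nu_H^1$ and $\partial\nu_D^L$ have norm at most $Kr\omega+o(1)$.

Let $\ell$ be inner. By \eqref{envelope}, the fields $|\hat Z^\ell|$ and $|\hat V^\ell|$ of both paths are bounded by $m+\zeta$, where $m$ is sub-Gaussian and $\|\zeta\|=o(1)$. On the set $\{m+\zeta\le R\}$, the explicit form of the defects gives
\[
|\partial\nu_H^\ell|\le KrR|\partial\hat Z^\ell|,\qquad
|\partial\nu_D^\ell|\le KrR|\partial\hat Z^\ell|+K\min(1,rR)|\partial\hat V^\ell| .
\]
Off this set, \eqref{defect} and \eqref{elementary} bound the defects of both paths by $K(rm^2\mathbf 1_{\{m>R/2\}}+\zeta)$. The norm of this function is at most $Kre^{-R^2/K}+o(1)$. By \eqref{recursion},
\[
\|\partial\hat V^\ell\|\le K\omega+K\sum_{\ell'>\ell}\|\partial\nu_D^{\ell'}\|+o(1).
\]
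Downward induction in $\ell$ now yields $\|\partial\nu\|\le K\Xi$.

Each term in the expansion of $\mathcal F_U-G$ contains a defect, and $\|\nu\|\le Kr$ along $\theta^{[u]}$. Hence
\[
r^{-1}\|\partial(\mathcal F_U-G)\|\le K\big(\|\partial\nu\|+r\omega\big)+o(1)\le K\Xi .
\]
By \eqref{outer}, $\|\partial\hat D^1\|\le K(\omega+\Xi)$. The extra factor $r$ in \eqref{scaled} then bounds the outer components of $r^{-1}\partial\mathcal F$ by $K\Xi$. Apply Lemma \ref{onesided} to the remaining term $\partial G$, with $\eta=Kr+o(1)$. We obtain $\omega'\le K\Xi$. Since $\int_{-\infty}^{\bar s}r\,ds\le1$, Gronwall's inequality proves \eqref{compare}.

\emph{Step 3: passage to the limit.} The right side of \eqref{compare} tends to zero as $u\to-\infty$ and then $R\to\infty$. Take $\theta^j=\theta^{[u_j]}$ with any $u_j\to-\infty$. This shows that $\theta^{[u]}$ is Cauchy, uniformly on compact subsets of $(-\infty,\bar s]$. Its limit $\theta(s)$ solves $\theta'=\mathcal F(\theta)$, because $\bar F^0$ is continuous. It inherits \eqref{approx} and \eqref{outer}, so it is tame.

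Return to training time, and let $\bar t$ be the time that corresponds to $\bar s$. Since $k\ge2$, we have $t\to-\infty$ as $s\to-\infty$, and \eqref{approx} gives \eqref{germ}. Lemma \ref{stable} extends the solution to $\R$.

For a general sequence, \eqref{compare} now gives $\|\theta^j(s)-\theta(s)\|\to0$ uniformly on each $[u,\bar s]$. The remaining training times $\int_s^{\bar s}\lambda^{-1}\varrho^{2-k}$ then converge uniformly there too. Before clock value $u$, both paths lie within $Ke^u+o(1)$ of $(w,0,c)$. As $\theta_t$ is Lipschitz on $(-\infty,\bar t]$ and $u$ is arbitrary, \eqref{merge} follows.
\end{proof}

\subsection{Convergence of the network output}

We now prove parts (b) and (c). Fix $\mathsf p>0$, and condition on an initialization in the event of Lemma \ref{random}(a). Let $\lambda_N$ be the value of $\lambda$ for the finite network. It converges in probability to the limiting value $\lambda$. Define the clock of the SGD iterates by
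\[
s_0=\us,\qquad s_{n+1}=s_n+\alpha\lambda_N\varrho(U_n)^{k-2},\qquad\theta(s)=\theta_n\ \text{ for }s_n\le s<s_{n+1}.
\]
Clock value $s_n$ corresponds to training time $n\alpha$. The identity in \eqref{path} holds with
\[
M(s)=\sum_{n'<n}\xi_{n'}-(s-s_n)\mathcal F(\theta_n),\qquad\xi_n=\alpha\big(F^\Gamma(\theta_n;x_n,y_n)-\bar F^\Gamma(\theta_n)\big).
\]
Let $n_*$ be the first $n$ such that $s_n\ge\bar s$ or $\|\theta_n-(w,\bar U(s_n),c)\|>e^{s_n}$. It is finite because $\varrho\ge\delta$. For $n<n_*$ we have $\|F^\Gamma(\theta_n;\cdot)\|\le K\varrho(U_n)^{k-1}$, and therefore
\[
s_{n+1}-s_n\le K\alpha,\qquad\|\xi_n\|\le Ke^{s_n}(s_{n+1}-s_n).
\]
The variables $e^{-s_n}\xi_n\mathbf 1_{\{n<n_*\}}$ are martingale differences in a Hilbert space, and their squared norms sum to at most $K\alpha\Lambda$. By Doob's inequality, with probability at least $1-\mathsf p$ all their partial sums have norm at most $K\sqrt{\alpha\Lambda/\mathsf p}$. Summation by parts gives
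\[
\|M(s)\|\le\gamma r\quad\text{for }s\le s_*=\min(\bar s,s_{n_*}),\qquad\gamma=K\sqrt{\alpha\Lambda/\mathsf p}.
\]
Since $\Lambda=|\log\delta|+O(1)$, condition 3 implies $\varepsilon=(\delta+\gamma)\Lambda^3\to0$. So Lemma \ref{passage} applies, and \eqref{close} at $s_*$ forces $s_*=\bar s$.

By Lemma \ref{random}(b) and the law of large numbers, the empirical laws of $w$, $c$ and the $\phi_\ell$ converge in probability. Discarding events of vanishing probability, we may bound the errors by a deterministic null sequence. Proposition \ref{exit} then applies to every sequence of outcomes in the remaining events, and hence uniformly on them.

Let $t_N$ be the training time at which the clock reaches $\bar s$. The index $\lfloor t_N/\alpha\rfloor$ is a stopping time, and $\theta_{\bar t}$ is tame. Lemma \ref{stable}(a),(b) therefore extend \eqref{merge}, in probability, to any bounded interval after $t_N$. Put $T_N'=t_N-\bar t$, with the limit translated as in part (b) of the theorem. By \eqref{lipschitz}, for every $T$,
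\[
\sup_{0\le t\le T_N'+T}\ \sup_x|g^N_t(x)-g_{t-T_N'}(x)|\longrightarrow0
\]
in probability on events of probability at least $1-2\mathsf p-o(1)$. The losses converge in the same sense. By Lemma \ref{dissipation}, the limiting loss is nonincreasing and equals $\mathcal L_*$ only at time $0$. So $T_N-T_N'\to0$ in probability on these events. Since $g_t$ is Lipschitz in $t$ on $(-\infty,T]$ and $\mathsf p$ is arbitrary, (b) follows.

On the same events,
\[
T_N=\lambda_N^{-1}\int_{\us}^{\bar s}\varrho(U)^{2-k}ds+O(1).
\]
If $k=2$, the integral equals $\log(1/\delta)+O(1)$. If $k\ge3$, then \eqref{close} gives $\varrho(U)/\varrho(\bar U)=1+O(r+\varepsilon)$, while $(\varrho(\bar U)/\delta)^{2-k}\le K\delta/r$. Hence
\[
\delta^{k-2}\int_{\us}^{\bar s}\varrho(U)^{2-k}ds=\int_{\us}^\infty\big(\varrho(\bar U)/\delta\big)^{2-k}ds+O(\varepsilon),
\]
and Lemma \ref{random}(b) proves (c).\qed

\section{Proof of Theorem \ref{main}: uniqueness of the limit}\label{unique}

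Let $\theta^*$ be any solution of \eqref{limit} on $\R$ that satisfies \eqref{germ}, and let $\rho^*_t=\|U^*_t\|/\sqrt k$. Start its clock at time $-j$ with the value $\us_j=\log\rho^*_{-j}$. Then $\theta^*$ has the form \eqref{path}, with $\delta=0$, $\bar U=rE$ and the constant perturbation
\[
M=\theta^*_{-j}-(w,\rho^*_{-j}E,c).
\]
By \eqref{germ} we may take $\gamma=O(e^{\us_j})$, so $\varepsilon_j\to0$. By Lemma \ref{passage}, the clock reaches $\bar s$ at some finite time $\tau_j$. Proposition \ref{exit} applies without lifting, and gives
\[
\sup_{-j\le t\le\tau_j}\|\theta^*_t-\theta_{t-\tau_j+\bar t}\|\longrightarrow0 .
\]
The $\tau_j$ are bounded below, because $\|U^*_{\tau_j}\|\to\|U_{\bar t}\|>0$ while $U_t^*\to0$ as $t\to-\infty$. They are bounded above, since otherwise the display would give $U^*\equiv0$. Along a subsequence $\tau_j\to\tau$, and then $\theta^*_t=\theta_{t-\tau+\bar t}$ for all $t<\tau$. Lemma \ref{stable}(c) extends this identity to $\R$. Together with Proposition \ref{exit} and Lemma \ref{dissipation}, this proves (a).\qed

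\section{Conclusions and open problems}\label{conclusion}

Deep networks with centered i.i.d.\ weights do learn in the mean field scaling. They satisfy a law of large numbers through the initial plateau and for any bounded time after it, and the limit is the same for all the initial variances considered here.

We have not obtained a rate of convergence, whereas \cite{SS,NP} give rates on bounded horizons. The delay $T_N$ is determined only to first order, which is why the theorem centers time at a hitting time. We also do not prove that $\mathcal L_\infty$ is the global minimum. If it is not, the network may pass through further plateaus, and their description is open. So is the case $h=0$, in which the escape must be driven by the nonlinear terms.

\appendix

\section{Bounded time intervals and the proof of Lemma \ref{old}}\label{bounded}

Let $\|\theta\|,\|\tilde\theta\|,\|\Gamma\|_\op\le K$, and put $d_0=\|\theta-\tilde\theta\|+\|\Gamma\|_\op$. Compute the fields of $\theta$ with $\Gamma$, and those of $\tilde\theta$ with $0$ in its place. For $R\ge1$,
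\begin{equation}\label{lipschitz}
|g-\tilde g|\le Kd_0,\qquad\|F^\Gamma(\theta;x,y)-F^0(\tilde\theta;x,y)\|\le KRd_0+K\sum_\ell\|(|\tilde V^\ell|-R)_+\| .
\end{equation}
Indeed, the forward pass gives $\|Z^\ell-\tilde Z^\ell\|\le Kd_0$. In the backward pass, use $\|V^{\ell-1}-\tilde V^{\ell-1}\|\le K\|D^\ell-\tilde D^\ell\|+Kd_0$ and
\[
|D^\ell-\tilde D^\ell|\le K|V^\ell-\tilde V^\ell|+KR|Z^\ell-\tilde Z^\ell|+K(|\tilde V^\ell|-R)_+ .
\]
Integrating \eqref{lipschitz} against $\pi$, and letting $d_0\to0$ and then $R\to\infty$, shows that $\bar F^0$ is continuous.

Call a state \emph{tame} if $C$ and the functions $i\mapsto\|U_{\ell+1}(\cdot,i)\|$, $1\le\ell<L$, are sub-Gaussian. Since $|\tilde V^\ell(i)|\le K\|\tilde U_{\ell+1}(\cdot,i)\|$, the last sum in \eqref{lipschitz} is at most $Ke^{-R^2/K}$ when $\tilde\theta$ is tame.

\begin{lemma}\label{stable}
Fix $T<\infty$, and allow $K$ to depend on $T$. Consider paths of the form $\theta_t=\theta_0+\int_0^t\bar F^\Gamma(\theta)+M_t$.
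\begin{enumerate}
\item[(a)] If $\|\theta_0\|+\|\Gamma\|_\op\le K$, then exact solutions, Euler schemes and SGD paths with step $\alpha\le1$ are bounded by $K$ on $[0,T]$. They have the above form, with $\E\sup_t\|M_t\|^2\le K\alpha$.
\item[(b)] Let $\theta$ and $\tilde\theta$ be such paths, bounded by $K$, where $\tilde\theta$ has $\Gamma=0$ and is uniformly tame. For all $R\ge1$,
\[
\sup_{t\le T}\|\theta_t-\tilde\theta_t\|\le Ke^{KR}\Big(\|\theta_0-\tilde\theta_0\|+\|\Gamma\|_\op+\sup_{t\le T}\|M_t-\tilde M_t\|+e^{-R^2/K}\Big).
\]
\item[(c)] From a tame state, $\dot\theta=\bar F^0(\theta)$ has a unique solution on $[0,\infty)$. It is uniformly tame on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\sigma$ is bounded, $\|C\|$ grows at rate at most $K(1+\|C\|)$. This bounds $C$, $g$ and $D^L$. A bound on $D^\ell$ bounds the velocity of $U_\ell$, hence $U_\ell$, and hence $D^{\ell-1}$. Descending through the layers bounds the state and $F^\Gamma$. The term $M$ consists of an incomplete step of size $O(\alpha)$ and, for SGD, a martingale with at most $T/\alpha$ increments of size $O(\alpha)$. Doob's inequality finishes the proof.

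(b) Apply \eqref{lipschitz} and Gronwall's inequality.

(c) Along an Euler scheme, $|C(i)|$ and $\|U_{\ell+1}(\cdot,i)\|$ grow at rate at most $K$, because $|H^\ell|\le K$ and $\|D^{\ell+1}\|\le K$. The schemes are thus uniformly tame. By (b), letting the steps tend to zero and then $R\to\infty$, they are Cauchy. The limit is a uniformly tame solution. By (a) and (b) with $R\to\infty$, any other solution coincides with it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{old}]
Let $\Gamma$ be the centered part of the initial matrices, and start $U_\ell$ at $\bar m_\ell$. By Lemma \ref{matrices}(a), $\|\Gamma\|_\op\to0$ in probability. Lift with optimal couplings in the outer layers and arbitrary couplings in the inner layers. The initial states then converge in probability, and Lemma \ref{stable} with \eqref{lipschitz} gives the convergence of the output.

If $\sigma(0)=0$ and $U=0$, then $H^\ell=0$ for $\ell\ge2$ and $D^\ell=0$ for $\ell\le L-1$. For $L\ge3$, every component of $F^0$ therefore vanishes.
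\end{proof}

\section{The initial weight matrices}\label{initial}

Extend the operators $\Gamma_\ell/\delta$ and their adjoints by zero to $\bigoplus_\ell L^2(\Omega_\ell)$, and call them \emph{letters}. A \emph{word} $\mathsf w$ is a product of $|\mathsf w|\ge0$ letters. A \emph{word vector} is a word applied to $h$ or to $c$.

\begin{lemma}\label{matrices}\leavevmode
\begin{enumerate}
\item[(a)] There is $K_1\ge1$ such that the event $\mathcal A=\{\|\Gamma\|_\op\le K_1\delta\}$ has probability tending to one.
\item[(b)] The following limits hold in probability. Inner products of word vectors converge to constants. On an inner layer, the empirical law of a fixed linear combination of word vectors converges in $\mathcal W_2$ to a centered Gaussian law. Finally,
\[
\Phi(\Gamma/\delta)\to0,\qquad\|\nabla\Phi(\Gamma/\delta)\|^2\to\sum_{\ell=2}^L(a_2\cdots a_{\ell-1})^2(b_{\ell+1}\cdots b_L)^2>0 .
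\]
\item[(c)] For an inner neuron $i$, put $K_0=8kK_1$ and
\[
[v]_i=\sup_{\mathsf w}K_0^{-|\mathsf w|}|(\mathsf wv)(i)|,\qquad m(i)=1+[c]_i+\sup_{x\in\mathcal X}[\sigma(w\cdot x)]_i .
\]
On $\mathcal A$, $[\cdot]_i$ is a finite seminorm, and for every letter $B$,
\begin{equation}\label{seminorm}
|v(i)|\le[v]_i,\qquad[Bv]_i\le K_0[v]_i .
\end{equation}
Moreover, $\E[\mathbf 1_{\mathcal A}\exp(m(i)^2/K)]\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\hat\varsigma_\ell=\varsigma_\ell/\delta$. By condition 3, $\hat\varsigma_\ell^2\le K\min(N_{\ell-1},N_\ell)$.

(a) An $n\times n'$ matrix with independent centered entries of bounded sub-Gaussian norm has spectral norm at most $K(\sqrt n+\sqrt{n'}+u)$ with probability at least $1-2e^{-u^2}$ \cite[Theorem 4.4.5]{Ver}. The norm $\|\Gamma_\ell/\delta\|_\op$ is the spectral norm of $(X^{\ell,i,j})$ multiplied by $\hat\varsigma_\ell/\sqrt{N_\ell N_{\ell-1}}$. Take $u=\sqrt{N_\ell}$.

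(b) Let $J$ be the average over a layer of a pointwise product of word vectors. Expanding the matrix products writes $J$ as a sum over the labelings of a rooted tree by neurons. Similarly, $J^2$ is a sum over the labelings of two such trees. Each vertex $v$ belongs to a layer, of width $N_v$, and carries the factor $1/N_v$. Each edge carries $\hat\varsigma_\ell$ times an entry $X^{\ell,i,j}$. Some vertices also carry the bounded factors $h$ or $c$.

Group the labelings by their pattern of coincidences. The expected product of the entries and the bounded factors depends only on the pattern. It vanishes unless every entry that occurs does so at least twice. Order the vertices with parents first. Call a vertex \emph{new} if its neuron has not appeared before, and \emph{old} otherwise. A pattern has $(1+o(1))\prod_{v\text{ new}}N_v$ labelings. Assign to each non-root vertex the edge to its parent. After the sum over labelings, the vertices contribute as follows:
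\[
\text{new root: }1,\qquad\text{old root: }1/N_v,\qquad\text{new non-root: }\hat\varsigma_\ell,\qquad\text{old non-root: }\hat\varsigma_\ell/N_v .
\]
The edges of new vertices carry distinct entries. So each can be paired with an edge of an old vertex that carries the same entry. Such a pair contributes $\hat\varsigma_\ell^2/N_v$, which tends to $a_\ell^2$ or $b_\ell^2$. Every unpaired old vertex contributes a factor tending to zero.

Only patterns with no unpaired old vertex survive. In them every entry occurs exactly twice, so $\E J$ has a limit that does not depend on the laws of the $X^{\ell,i,j}$. Also, their neurons and entries form a forest with one component for each root. Two trees therefore use disjoint sets of neurons, and $\lim\E J^2=(\lim\E J)^2$. Thus $J$ converges in $L^2$ to a constant, the same as for Gaussian entries.

For Gaussian entries and inner $\ell$, replace $(\Gamma_\ell,\Gamma_{\ell+1})$ by $(O\Gamma_\ell,\Gamma_{\ell+1}O^*)$ with $O$ orthogonal. This preserves the law of the matrices and applies $O$ to every word vector on layer $\ell$. A fixed linear combination of these vectors is therefore uniform on a sphere, given its norm, and this norm converges. Its empirical moments converge to Gaussian moments. The same then holds for general entries, which gives convergence in $\mathcal W_2$.

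The last two limits are identified by taking expectations. We have $\E\la c,\Gamma_L\cdots\Gamma_2h\ra=0$. For $v$ independent of $\Gamma_\ell$, we have $\E\|\Gamma_\ell v\|^2=\varsigma_\ell^2\E\|v\|^2/N_{\ell-1}$ and $\E\|\Gamma_\ell^*v\|^2=\varsigma_\ell^2\E\|v\|^2/N_\ell$.

(c) Finiteness and \eqref{seminorm} follow from the definition. Let $\Pi$ be the orthogonal projection on the vectors supported at $i$, and let $\Pi'=I-\Pi$. Let $v$ be a function of the outer initial weights, supported on an outer layer, with $\|v\|\le K$. Then $\Pi v=0$. Insert $\Pi+\Pi'$ after each letter of $\mathsf w=B_1\cdots B_n$, and sort the terms by the last occurrence of $\Pi$:
\[
\Pi\,\mathsf wv=\sum_{j=1}^n(\Pi B_1\cdots B_{j-1}\Pi)\,B_jv_j,\qquad v_j=\Pi'B_{j+1}\Pi'\cdots\Pi'B_n\Pi'v .
\]
On $\mathcal A$, the operator in parentheses is $\Pi$ times a scalar of modulus at most $K_1^{j-1}$.

Let $\mathcal A_i\supset\mathcal A$ be the event that $\|\Pi'B\Pi'\|_\op\le K_1$ for all letters $B$. Neither $\mathcal A_i$ nor $v_j$ depends on the weights attached to neuron $i$. Given all other weights, $(B_jv_j)(i)$ is a linear combination of independent centered sub-Gaussian variables, whose squared coefficients sum to at most $K\|v_j\|^2$. On $\mathcal A_i$ we have $\|v_j\|\le KK_1^{n-j}$. Hence, for $p\ge2$,
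\[
\E\big[\mathbf 1_{\mathcal A}|(\mathsf wv)(i)|^p\big]^{1/p}\le K\sqrt p\,nK_1^n .
\]
Apply this to $c$, to $\sigma(w\cdot x)$, and to the first derivatives of the latter in $x$. The Sobolev embedding $W^{1,2d}\subset C^0$, on a ball containing $\mathcal X$, gives the same bound for $\sup_x|(\mathsf w\sigma(w\cdot x))(i)|$ when $p\ge2d$. There are $(2k)^n$ words of length $n$. Summing over them with weights $K_0^{-n}$ gives $\E[\mathbf 1_{\mathcal A}m(i)^p]^{1/p}\le K\sqrt p$ for all $p\ge2d$, which implies the exponential bound.
\end{proof}

\end{document}
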